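# Blind Image Deblurring With A Circularly Symmetric Blur And An Unknown Camera Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

An imaging device blurs the true image by a point spread function (psf), and then distorts the gray scale by a nonlinear response function. Deblurring theory usually takes the response to be known. Without that knowledge, an isolated straight line no longer determines the psf. We show that one image can nevertheless determine the true image, the psf and the response together. We assume that the psf is circularly symmetric with bounded support, that the response is strictly increasing, and that the true image is piecewise constant and nonnegative on a zero background. First, for real analytic responses, all three are determined up to a gray-scale factor if the convex hull of the image's support has one smooth boundary arc of nonconstant curvature. The blur may be of any size, and the other edges may be crowded and rough. The same conclusion holds among polygonal images. Second, consider arbitrary responses, bounded and radially strictly decreasing psfs, and single smooth objects whose reach exceeds the blur radius. There the three components are determined if and only if the object is not a disc. Third, for small blurs and under regularity conditions, least squares estimates all three at a polynomial rate. If the object is a known noncircular test pattern, it estimates the psf at the rate that is minimax for a known response.

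**Key Words:** Blind deconvolution; Camera calibration; Camera response function; Circularly symmetric function; Curved edges; Identifiability; Level lines; Minimax rate; Test patterns.

## 1 Introduction

Cameras and scanners spread the light from each point of a scene over a neighborhood of that point. The usual description of this effect is

$$Z(x)=h\otimes f(x)+\varepsilon(x),\qquad h\otimes f(x)=\int_{R^2}h(y)f(x-y)\,\mathrm dy, \tag{1.1}$$

where $f$ is the true image, $h$ is the *point spread function* (psf), and $\varepsilon$ is noise. Deblurring is called *blind* when both $f$ and $h$ are unknown.

Recorded gray levels are seldom proportional to light intensity. Film, gamma correction and photocopying all apply a nonlinear *response function* $T$, so a more realistic model is

$$Z(x)=T\big(h\otimes f(x)\big)+\varepsilon(x). \tag{1.2}$$

If $T$ is only known to be increasing, then even noiseless data reveal nothing about $h\otimes f$ beyond its level sets and their order. The question is whether this is enough to recover $f$ and $h$, and hence $T$.

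Statistical work on blind deblurring has concentrated on model (1.1). Hall and Qiu (2007a) use unknown sharp edges to estimate a parametric psf. Hall and Qiu (2007b) estimate a nonparametric psf from a known test pattern. Qiu and Kang (2015) deblur near edges by jump regression. Our starting point is Qiu (2008), who estimates a circularly symmetric psf with bounded support from a straight line on a uniform background, with handwritten text as a main application. That paper notes that linearity fails for photocopies, and it names the need for an isolated line as a limitation.

Estimation of $T$ has a separate literature. Grossberg and Nayar (2003) study several exposures of one scene. They show that a single exposure ratio leaves a self-similar ambiguity in $T$, and that unknown ratios leave a power ambiguity. Lin *et al.* (2004) use the mixing of colors at edges. Tai *et al.* (2013) analyze the damage that $T$ does to deconvolution, and give algorithms for estimating it from blurred images. Taleb *et al.* (2001) invert a one-dimensional version of (1.2) when the input is an independent random sequence. We know of no earlier identifiability theorem for (1.2) with one deterministic gray-level image and all three components nonparametric.

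In this paper, we prove such theorems for circularly symmetric psfs with bounded support. Theorem 3.1 removes both linearity and isolation. It covers analytic responses, blur of any size, and piecewise constant images that are polygonal or have a smooth arc of nonconstant curvature on their convex hull. Theorem 3.2 allows any strictly increasing response, for a single smooth object whose reach exceeds the blur radius. For strictly unimodal psfs, it shows that the disc is the only exception. Theorem 3.3 gives convergence rates for small blurs under regularity conditions. With a known noncircular test pattern, ignorance of $T$ does not change the minimax rate for $h$.

The main observation is that curvature acts as a change of exposure. Near the outer rim of a blurred edge, all cross sections of $h\otimes f$ are nearly multiples of one profile, and the multiplier is a function of the curvature. One curved edge therefore supplies a continuum of exposures, whose ratios obey a known geometric law. This removes both ambiguities of Grossberg and Nayar.

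The model and the estimator are described in the next section. The theorems are stated in Section 3. Section 4 gives examples in which identifiability fails, and Section 5 contains some remarks. Proofs are in Appendices A–D.

## 2 Deblurring with an unknown response

Section 2.1 defines the three components. Section 2.2 explains the role of curvature, and Section 2.3 describes the estimator.

### 2.1 The three components

A *psf* is a circularly symmetric probability density on $R^2$ with bounded support. Its *radius* $a$ is that of the smallest disc about the origin containing the support. It is *strictly unimodal* if it is bounded and is a strictly decreasing function of $|x|$ on $(0,a)$.

A *response* is a strictly increasing function on $[0,\infty)$. It is *analytic* if it is real analytic on $(0,\infty)$, as are all gamma curves $y^\gamma$.

A *drawing* is a nonzero measurable function $f\ge0$ with compact support and finitely many values, which is locally constant outside a finite union of Jordan arcs. The arcs need not be rectifiable. The drawing is *polygonal* if they can be taken to be segments. Handwriting with strokes of any positive width is a drawing. A nonzero background can be absorbed into $T$, and dark text on light paper is covered by reversing the gray scale.

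*Smooth* means $C^6$. An *object* is a compact region $K$ bounded by a smooth Jordan curve. Its *reach* is the supremum of all $r$ such that every point within distance $r$ of $K$ has a unique nearest point in $K$. A convex object has infinite reach, and an object of large reach may be very thin. Images and psfs that agree almost everywhere are identified.

### 2.2 Curvature as exposure

Let $\Phi_h(t)=\int_{y_1>t}h(y)\,\mathrm dy$ be the blurred profile of a straight step edge. A curved edge affects the image out to the parallel curve at distance $a$, which we call the *front*. The front is visible whatever the response.

Let $\kappa_0(s)$ be the curvature of the front. For an edge with unit jump, Lemma A.1 shows that, at a small depth $u$ behind the front,

$$h\otimes f=\Phi_h(a-u)\left\{\big(1-a\kappa_0(s)\big)^{1/2}+O(u)\right\}. \tag{2.1}$$

The factor in braces is the exposure. It is constant along a line or a circle, and varies along any other smooth edge.

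### 2.3 Estimation

Suppose that we observe

$$Z_{ij}=T\big(h\otimes 1_K(i/n,j/n)\big)+\varepsilon_{ij},\qquad i,j=1,\ldots,n, \tag{2.2}$$

with independent $N(0,\sigma^2)$ errors, $\sigma>0$. Fix an object $K_0$, not a disc, in the interior of $\Omega=[0,1]^2$. Let $\mathcal K$ consist of the objects whose boundary has a parametrization within $\eta_0$, in the $C^6$ norm, of the arc length parametrization of $\partial K_0$.

Fix $0<a_0\le r_0$, $m\ge0$, $0<\beta<m+1/2$ and $M>1$. Let $\mathcal H$ consist of the psfs with radius $a\in[a_0,r_0]$ such that

$$M^{-1}(a-|x|)^m\le h(x)\le M(a-|x|)^m\ \text{ for } |x|<a,\qquad \|h\|_{H^\beta(R^2)}\le M. \tag{2.3}$$

Here $H^\beta$ is the $L^2$ Sobolev space. For large $M$, the case $m=0$ includes out-of-focus blur, and $m=1$ includes both psfs in the simulations of Qiu (2008). Let $\mathcal T$ consist of the functions on $[0,1]$ with $T'\ge1/M$ whose Hölder norm of order $\max(2,\beta+3/2)$ is at most $M$.

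For $\theta=(K,h,T)$, write $Y_\theta=T(h\otimes1_K)$. We consider two problems:

- In the *calibration problem*, $\Theta=\{K_0\}\times\mathcal H\times\mathcal T$ and $\delta_n=n^{-(2\beta+3)/(2\beta+4)}$.
- In the *fully blind problem*, $\Theta=\mathcal K\times\mathcal H\times\mathcal T$ and $\delta_n=n^{-2/3}$.

Let $\Theta_n$ be a smallest subset of $\Theta$ whose images $Y_\theta$ form a $\delta_n$-net of $\{Y_\theta:\theta\in\Theta\}$ in $L^2(\Omega)$. The estimator is

$$(\widehat K,\widehat h,\widehat T)=\arg\min_{\theta\in\Theta_n}\sum_{i,j}\big\{Z_{ij}-Y_\theta(i/n,j/n)\big\}^2. \tag{2.4}$$

## 3 Identifiability and Statistical Properties

The first two theorems concern two triples that give the same noiseless image:

$$T_1(h_1\otimes f_1)=T_2(h_2\otimes f_2)\quad\text{on } R^2. \tag{3.1}$$

**Theorem 3.1** *Let $f_1$ and $f_2$ be drawings. Suppose that either*

*(A) the boundary of the convex hull of the support of $f_1$ contains a smooth arc of nonconstant curvature, or*

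*(B) both drawings are polygonal.*

*Then the following statements hold.*

*(a) If (3.1) holds with psfs $h_1,h_2$ and analytic responses $T_1,T_2$, then $h_1=h_2$, and there is $\lambda>0$ such that $f_2=\lambda f_1$ and $T_2(\lambda y)=T_1(y)$ for all $y\ge0$.*

*(b) If $h_1\otimes f_1=h_2\otimes f_2$ for two circularly symmetric probability densities, with bounded or unbounded support, then $f_1=f_2$ and $h_1=h_2$.*

The factor $\lambda$ is a choice of unit for intensity, and cannot be avoided. The blur radius need not be known, and it may exceed the diameter of the drawing. Under (A), no smoothness is required of the competing drawing $f_2$.

**Theorem 3.2** *For $i=1,2$, let $h_i$ be a psf of radius $a_i$, let $f_i=1_{K_i}$ for an object $K_i$ of reach greater than $a_i$, and let $T_i$ be any response. Suppose that $K_1$ is not a disc. Suppose also that either $h_1$ is strictly unimodal, or $a_1$ is smaller than a positive constant depending only on $K_1$. Then (3.1) implies that $K_1=K_2$, that $h_1=h_2$, and that $T_1=T_2$ on the range of $h_1\otimes f_1$.*

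*Conversely, let $K_1=K_2$ be a disc, and let $h_1,h_2$ be any two strictly unimodal psfs of the same radius. Then for every response $T_1$ there is a response $T_2$ such that (3.1) holds.*

Thus the level sets of one blurred ellipse, other than a disc, determine a strictly unimodal psf of any size.

**Theorem 3.3** *In model (2.2), let $\eta_0$ and $r_0$ be small enough, depending on $K_0$, and let $M$ be large enough.*

*(a) In the calibration problem,*

$$\sup_{\Theta}E\|\widehat h-h\|_2^2\le Cn^{-2\beta/(\beta+2)},\qquad \sup_\Theta E\|\widehat T-T\|_2^2\le C\delta_n^2. \tag{3.2}$$

*Every estimator $\widetilde h$ satisfies $\sup_{\mathcal H}E\|\widetilde h-h\|_2^2\ge C^{-1}n^{-2\beta/(\beta+2)}$, even if it is known that $T(y)=y$.*

*(b) In the fully blind problem, there is $c=c(m,\beta)>0$ such that*

$$\sup_\Theta E\left(|\widehat K\triangle K|+\|\widehat h-h\|_2+\|\widehat T-T\|_2\right)\le Cn^{-c}. \tag{3.3}$$

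*Here $|\cdot|$ denotes area, and $C$ does not depend on $n$.*

By part (a), one two-tone test pattern calibrates the psf at the optimal rate without a gray-scale chart. We do not claim that the exponent in part (b) is optimal.

## 4 Three Examples of Non-identifiability

**A straight line.** A psf proportional to $(a^2-|x|^2)_+^m$ turns a line edge into a profile proportional to $(a^2-t^2)_+^{m+1/2}$. Hence the psf with $m=1$, followed by the response $y^{1/3}$, gives the same image as the uniform psf followed by a linear response. The isolated line used by Qiu (2008) therefore fails even for gamma curves.

**Dots.** Let $\nu$ be a finite sum of unit point masses, and let $h_1,h_2$ be uniform on discs of different radii. The drawings $f_1=h_2\otimes\nu$ and $f_2=h_1\otimes\nu$ satisfy $h_1\otimes f_1=h_2\otimes f_2$. So Theorem 3.1 needs some geometric condition, even for a known response.

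**A hidden edge.** Let $r<R\le a$, and let $h$ be strictly unimodal with radius $a$. Write $B(x,r)$ for a disc, and put

$$f_1=1_{B(0,R)},\qquad f_2=f_1+1_{B(0,r)}.$$

Both blurred images decrease strictly in $|x|$ on $(0,R+a)$ (see the end of Appendix C), and they agree for $|x|\ge a+r$. So $h\otimes f_2=S(h\otimes f_1)$ for a strictly increasing $S$ that is the identity on some interval $[0,y_0]$, with $y_0>0$.

Add to both drawings the same distant noncircular ellipse, with gray level below $y_0$. The relation persists, and (A) now holds. Thus analyticity cannot simply be deleted from Theorem 3.1.

## 5 Concluding Remarks

Under the conditions of Section 3, the geometry of edges separates a circularly symmetric blur from a nonlinear response. Several questions remain open. Theorem 3.1 does not classify the nonpolygonal drawings for which (A) fails. The proofs use the lowest gray levels, so they do not cover responses that clip those levels. The optimal rate in the fully blind problem is not determined here. Finally, (2.4) establishes what accuracy is attainable, but it is not an efficient algorithm.

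# Appendix

## A Three Lemmas

We define the radius and $\Phi_k$ as before for any circularly symmetric integrable $k$ with bounded support, possibly signed. Let $\omega(t)=\pi^{-1}\arccos t$ on $[0,1]$, and $\omega(t)=0$ for $t>1$. Let $\bar f_x(r)$ be the mean of $f$ on the circle $\partial B(x,r)$. Then, for $t\ge0$,

$$\Phi_k(t)=\int\omega(t/|y|)k(y)\,\mathrm dy,\qquad k\otimes f(x)=\int\bar f_x(|y|)k(y)\,\mathrm dy. \tag{A.1}$$

Let $\gamma(s)$ be a $C^5$ edge, parametrized by arc length. Let $\nu$ be its unit normal toward the background, and let $\kappa$ be its curvature, positive where the object is convex. We write $(s,d)$ for the point $x=\gamma(s)+d\nu(s)$.

Suppose that $d>0$ and $1+\kappa(s)d>0$. By the Morse lemma, the edge has a $C^3$ coordinate $z$ near $\gamma(s)$ in which $|\gamma-x|^2=d^2+z^2$. At $z=0$,

$$|\partial_z\gamma|=c(s,d):=(1+\kappa(s)d)^{-1/2}.$$

Call $B(x,R)$ *simple* if the edge crosses it in one arc covered by this coordinate, with $f=0$ on the side of $x$ and $f=1$ on the other side.

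**Lemma A.1** *If $B(x,R)$ is simple and $k$ has radius at most $R$, then*

$$k\otimes f(x)=c(s,d)\Phi_k(d)+\int_d^Rp(s,d,t)\Phi_k(t)\,\mathrm dt. \tag{A.2}$$

*The kernel $p$ depends only on the edge, and it is bounded in terms of the $C^3$ norm of $z\mapsto\gamma-x$.*

*Proof.* Let $J(z)=\det(\gamma-x,\partial_z\gamma)$, oriented so that $J(0)=cd$, and let $J_e$ be its even part. The polar angle of $\gamma-x$ has derivative $J(z)/r^2$, where $r^2=d^2+z^2$. The circle $\partial B(x,r)$ meets the edge at $\pm z$. Hence

$$\pi\,\partial_z\bar f_x(r)=J_e(z)/r^2.$$

By (A.1), it suffices to find $p$ such that

$$\bar f_x(r)=c\,\omega(d/r)+\int_d^rp(t)\,\omega(t/r)\,\mathrm dt.$$

Both sides vanish at $r=d$. Differentiate in $z$, and put $t^2=d^2+w^2$ and $P(w)=p(t)$. The requirement becomes Abel's equation

$$\frac{J_e(z)-J_e(0)}{z}=\int_0^z\frac{wP(w)}{\sqrt{z^2-w^2}}\,\mathrm dw.$$

Its solution is

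$$P(w)=\frac2{\pi w}\int_0^{\pi/2}J_e'(w\sin\psi)\sin\psi\,\mathrm d\psi.$$

Since $J_e'(0)=0$, we have $|P|\le\sup|J''|$. ∎

By compactness, the lemma applies with a uniform bound on $p$ in the following two situations.

**(U1)** The point $(s,d)$ ranges over a compact set, $\gamma(s)$ is its unique nearest point in the support of $f$, $f$ is a unit step near $\gamma(s)$, and $R-d$ is small enough.

**(U2)** We have $f=1_K$ or $f=1-1_K$ with $K\in\mathcal K$, and $0<d<R=r_0$. Since the edge is $C^6$, the formula for $P$ also shows that $p$ is uniformly Lipschitz in $s$.

The front has curvature $\kappa_0=\kappa/(1+a\kappa)$, so $c(s,a)^2=1-a\kappa_0$. For a psf, $\Phi_h$ is continuous and strictly decreasing on $[0,a]$. Thus (A.2) gives (2.1).

The next lemma is the central step. Its second part uses the iteration familiar from the stability theory of Cauchy's functional equation (Hyers 1941).

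**Lemma A.2** *For $i=1,2$, for $s$ in a compact interval and for small $u\ge0$, let*

$$g_i(s,u)=c_i(s,u)\varphi_i(u)+\int_0^up_i(s,u,v)\varphi_i(v)\,\mathrm dv \tag{A.3}$$

*be continuous. Assume that $\varphi_i$ is continuous and strictly increasing with $\varphi_i(0)=0$, and that $p_i$ is bounded. Assume that $c_i(s,u)=c_i(s)+O(u)$ uniformly, where $c_i(s)$ is positive and $C^1$, and $c_1'\neq0$. Suppose that $g_2=S(g_1)$ with $S$ increasing. Then:*

*(i) $c_2(s)=Cc_1(s)^\alpha$ on a subinterval, for some constants $C>0$ and $\alpha\ge0$;*

*(ii) if $c_1(s,u)=c_2(s,u)$ and $p_1=p_2$, then $S(y)=\lambda y$ for some $\lambda>0$ and all small $y\ge0$.*

*Proof.* Since $\varphi_i$ increases, $g_i=\varphi_i(u)\{c_i(s)+O(u)\}$. Let $I=[c_-,c_+]$ be a nondegenerate interval in the interior of the range of $c_1(s)$. For small $u>0$ and every $c\in I$, the intermediate value theorem gives an $s$ with

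$$g_1(s,u)=c\varphi_1(u),\qquad c_1(s)=c+O(u). \tag{A.4}$$

(i) Write $c_2(s)=F(c_1(s))$, where $F$ is $C^1$. By (A.4), $S(c\varphi_1(u))/\varphi_2(u)\to F(c)$ as $u\to0$. So, whenever $c$ and $tc$ belong to $I$,

$$\lim_{y\downarrow0}S(ty)/S(y)=F(tc)/F(c).$$

The left side does not depend on $c$. Differentiating at $t=1$ shows that $cF'(c)/F(c)$ is a constant $\alpha$. Since $S$ increases, $\alpha\ge0$.

(ii) Fix a small $u_0$, and put

$$y_*=c_+\varphi_1(u_0),\qquad\lambda=S(y_*)/y_*,\qquad N(y)=S(y)-\lambda y.$$

Also put $\Psi=\varphi_2-\lambda\varphi_1$ and $W=\sup_{[0,u_0]}|\Psi|$. The function $N(g_1)=g_2-\lambda g_1$ is given by (A.3) with $\Psi$ in place of $\varphi_i$. By (A.4),

$$|N(c\varphi_1(u))-c\Psi(u)|\le Cu_0W\qquad(c\in I,\ 0<u\le u_0), \tag{A.5}$$

with $C$ independent of $u_0$. Let $t_0=c_-/c_+<1$. Using (A.5) at $c_+$ and at $tc_+$ gives

$$|N(ty)-tN(y)|\le2Cu_0W\qquad(t_0\le t\le1,\ 0<y\le y_*).$$

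Start from $N(y_*)=0$ and iterate. This gives $|N|\le2Cu_0W/(1-t_0)$ on $(0,y_*]$. Then (A.5) gives $W\le C'u_0W$, with $C'$ independent of $u_0$. For small $u_0$ this forces $W=0$, and so $N=0$ on $[0,y_*]$. ∎

**Lemma A.3** *Let $D$ have compact support and be locally constant outside a finite union of Jordan arcs. Let $\Gamma$ be a $C^2$ arc of positive curvature in the boundary of the convex hull of its support. Then, near some subarc of $\Gamma$, $D$ is a nonzero constant on the inner side and zero on the outer side.*

*Proof.* Treat the Jordan arcs one at a time, shrinking $\Gamma$ at each step. An arc that does not contain $\Gamma$ is closed, so it stays away from a subarc of $\Gamma$. An arc that contains $\Gamma$ coincides with $\Gamma$ near the interior points of $\Gamma$, because it is homeomorphic to an interval.

Near the final subarc, $D$ is therefore constant on each side, and the outer constant is zero. Points of $\Gamma$ are extreme points of the hull, so they belong to the support. Hence the inner constant is not zero. ∎

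## B Proof of Theorem 3.1

The functions $g_i=h_i\otimes f_i$ are continuous and nonnegative, with compact support. By (3.1), $g_2=S(g_1)$, where $S=T_2^{-1}\circ T_1$ is strictly increasing on the range of $g_1$ and $S(0)=0$. So $g_1$ and $g_2$ have the same support.

Put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Let $H_i(\vartheta)$ be the maximum of $x\cdot e(\vartheta)$ over the support of $f_i$, and let $a_i$ be the radius of $h_i$. Then

$$H_1+a_1=H_2+a_2. \tag{B.1}$$

**Step 1: the front under (A).** Pass to a subarc on which the radius of curvature $R=H_1+H_1''$ is finite and positive, with $R'\ne0$. By (B.1) and convexity, $R+a_1-a_2\ge0$. Since $R$ is strictly monotone, the inequality is strict on a subinterval. There the hull of $f_2$ is bounded by a parallel arc of class $C^5$ and positive curvature.

Apply Lemma A.3 to both drawings. After shrinking the interval, each $f_i$ is a constant $A_i>0$ just inside its arc. By convexity, (U1) holds for $f_i/A_i$ near the common front. So (A.3) holds at depth $u$ behind that front, with

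$$\varphi_i(u)=A_i\Phi_{h_i}(a_i-u),\qquad c_i(s)^2=1-a_i\kappa_0(s).$$

Lemma A.2(i) gives

$$1-a_2\kappa_0=C^2(1-a_1\kappa_0)^\alpha$$

for all $\kappa_0$ in an interval. The left side is affine and nonconstant in $\kappa_0$. Hence $\alpha=1$, and then $C=1$ and $a_1=a_2$. The two arcs therefore coincide. By Lemma A.2(ii), $S(y)=\lambda y$ near zero.

**Step 2: the front under (B).** Both hulls are polygons. Comparing the radii of the circular arcs in (B.1) gives $a_1=a_2=a$, so the hulls are equal. Put a vertex at the origin, and let $x=d\,e(\vartheta)$, with $e(\vartheta)$ interior to the normal cone at that vertex.

Near the origin, $f_i$ depends only on the polar angle. Its edges there are rays in directions $-e(\psi_j)$ with $|\psi_j-\vartheta|<\pi/2$. For $r$ slightly larger than $d$, the circle $\partial B(x,r)$ meets each ray transversally. So the circular mean of $f_i$ is a smooth function of $r\ge d$, and it vanishes at $r=d$. Its derivative there is

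$$\frac1{2\pi d}\int f_i(-\tau e(\psi))\sec^2(\psi-\vartheta)\,\mathrm d\psi=\frac1{2\pi d}\sum_jb_{ij}\tan(\psi_j-\vartheta)>0, \tag{B.2}$$

where $\tau>0$ is small and the $b_{ij}$ are the signed jumps across the rays.

Taylor's formula with integral remainder, together with (A.1), now gives (A.3) for $d=a-u$. Here

$$\varphi_i(u)=\int(|y|-a+u)_+h_i(y)\,\mathrm dy,$$

and $c_i(\vartheta)$ is (B.2) with $d=a$.

Each $c_i$ extends to a meromorphic function with at least one pole, and all its poles are simple. Lemma A.2(i) and analytic continuation give $c_2'/c_2=\alpha c_1'/c_1$. Since $c_2$ is not constant, $\alpha>0$. Comparing residues at a pole of $c_1$ gives $\alpha=1$.

So $c_2=Cc_1$, and the rays and jumps agree up to the factor $C$. That is, $f_2=Cf_1$ near the vertex. Absorb $C$ into $\varphi_2$ and apply Lemma A.2(ii). Again $S(y)=\lambda y$ near zero.

**Step 3: the interior.** In both cases $a_1=a_2=a$, and $T_1(y)=T_2(\lambda y)$ for small $y$. By analyticity this holds for all $y$, so $g_2=\lambda g_1$. Replace $f_2$ by $f_2/\lambda$, so that $h_1\otimes f_1=h_2\otimes f_2$.

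Choose $C$ so that $D=f_2-Cf_1$ vanishes near the arc of Step 1, or near the vertex of Step 2. Then

$$h_2\otimes D=k\otimes f_1,\qquad k=h_1-Ch_2. \tag{B.3}$$

Suppose that $D\ne0$. We use the Titchmarsh–Lions theorem: for nonzero compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports (Hörmander 1990, Theorem 4.3.3).

It shows that $k\ne0$, and that the support function of $D$ is $H_D=H_1-q$, where $a-q$ is the radius of $k$. Since $D$ is supported in the common hull and vanishes near an exposed point of it, $q>0$. So the hull of $f_1$ is the sum of a convex set and a disc of radius $q$. Under (B), this is impossible.

Under (A), we have $R-q>0$ on a subinterval, as in Step 1. By Lemma A.3, on a smaller interval $D$ is a constant $A\neq0$ just inside its hull. Write $Lf(t,\vartheta)=\int\exp\{t\,x\cdot e(\vartheta)\}f(x)\,\mathrm dx$. On this interval, Laplace's method gives, as $t\to\infty$,

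$$Lf_1\sim A_1\sqrt{2\pi R}\;t^{-3/2}e^{tH_1},\qquad LD\sim A\sqrt{2\pi(R-q)}\;t^{-3/2}e^{t(H_1-q)}.$$

By (B.3) and circular symmetry, $LD/Lf_1=Lk/Lh_2$ does not depend on $\vartheta$. So $(R-q)/R$ is constant. This contradicts $q>0$ and $R'\neq0$.

Hence $D=0$, and comparing total masses gives $C=1$. Then $k\otimes f_1=0$, so $h_1=h_2$. This proves (a).

**Step 4: part (b).** Let $\mathcal F$ denote the Fourier transform. The functions $\mathcal Fh_i$ are circularly symmetric and nonzero near the origin. So, for every rotation $Q$,

$$\mathcal Ff_1(\xi)\,\mathcal Ff_2(Q\xi)=\mathcal Ff_2(\xi)\,\mathcal Ff_1(Q\xi)$$

near $\xi=0$, and hence everywhere by analyticity. Averaging over $Q$ gives $f_2^\circ\otimes f_1=f_1^\circ\otimes f_2$, where $f_i^\circ$ is the rotational average of $f_i$. This averaging device is known from the theory of blur invariants (Flusser *et al.* 2015).

The two averages have the same mass, and after normalization they are psfs. Part (a), with $T_1(y)=T_2(y)=y$, gives $f_1=f_2$. Since $\mathcal Ff_1\neq0$ almost everywhere, $h_1=h_2$. ∎

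## C Proof of Theorem 3.2

The first case of the next lemma uses the moving plane method of Alexandrov and Serrin (Serrin 1971). Related results on level surfaces parallel to a boundary are due to Magnanini and Sakaguchi (2002) and Ciraolo *et al.* (2015).

**Lemma C.1** *Let $K$ be an object that is not a disc, and let $h$ be a psf whose radius $a$ is less than the reach of $K$. Suppose that $h$ is strictly unimodal, or that $a$ is small enough, depending on $K$. Then, for $0<b<a$, the function $g=h\otimes1_K$ is not constant on the parallel curve $\Gamma_b=\{\gamma+b\nu\}$.*

*Proof.* Let $h$ be strictly unimodal, and suppose that $g$ is constant on $\Gamma_b$. Fix a unit vector $e$. Write $x'$ for the reflection of $x$ in the line $x\cdot e=t$, and put $K_+=K\cap\{x\cdot e>t\}$.

Decrease $t$ from $\max_K x\cdot e$ to the first critical position. At that position $K_+'\subset K$, and $\nu\cdot e>0$ on $\partial K\cap\{x\cdot e>t\}$. Moreover, one of the following holds:

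1. The reflected boundary touches $\partial K$ at a point $p$ off the line.
2. The line is orthogonal to $\partial K$ at a point $p$.

Let $E=(K\cap\{y\cdot e<t\})\setminus K_+'$. For $x\cdot e<t$,

$$g(x)-g(x')=\int_E\{h(x-y)-h(x'-y)\}\,\mathrm dy. \tag{C.1}$$

The integrand is nonnegative, and it is positive when $0<|x-y|<a$.

In case 1, take $x=p+b\nu(p)$. Then $x\cdot e<t$, and both $x$ and $x'$ lie on $\Gamma_b$. So $E$ is null in $B(x,a)$, which is a neighborhood of $p$. Thus $\partial K$ and its reflection coincide near $p$.

In case 2, $x_0=p+b\nu(p)$ lies on the line, and $e$ is tangent to $\Gamma_b$ at $x_0$. Since $h$ is bounded, $g$ is Lipschitz. So

$$g(x_0-\tau e)-g(x_0+\tau e)=O(\tau^2).$$

Suppose that $E$ has an interior point in $B(x_0,a)$. Choose a smooth function $0\le\chi\le1_E$ that is positive there, and put $G=h\otimes\chi$. By (C.1), the left side above is at least $G(x_0-\tau e)-G(x_0+\tau e)$. The radial derivative of $h$ is a negative measure that charges every subinterval of $(0,a)$, and $(x_0-y)\cdot e>0$ on $E$. Hence $\partial_eG(x_0)<0$, which contradicts the bound $O(\tau^2)$.

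Since $E\setminus\partial K$ is open, it follows that $E$ is null near $p$. So case 1 also occurs.

Now consider the points of $\partial K\cap\{x\cdot e>t\}$ whose reflections lie on $\partial K$. They form a nonempty, relatively open and closed set, which therefore contains a whole arc with both ends on the line. This arc and its reflection form a closed curve, which must be $\partial K$. So $K$ has an axis of symmetry in every direction, and it is a disc. This is a contradiction.

For small $a$, choose $s_+$ and $s_-$ with $\kappa(s_+)<\kappa(s_-)$. Superimpose the two boundary points and their normals by a rigid motion. In a fixed neighborhood, the copy of $K$ at $s_+$ contains the copy at $s_-$, and their boundaries meet only at the contact point. So, for $b<r\le a$, the circular mean of radius $r$ about $(s_+,b)$ exceeds that about $(s_-,b)$. By (A.1), $g(s_+,b)>g(s_-,b)$. ∎

*Proof of Theorem 3.2.* Define $g_i$ and $S$ as in Appendix B. The reach condition gives (U1). So $g_i$ vanishes outside its front and is positive just inside it. Since the supports agree, the two fronts coincide.

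As $K_1$ is not a disc, $\kappa_0'\ne0$ on some arc of the front. Exactly as in Step 1 of Appendix B, Lemma A.2 gives $a_1=a_2=a$, hence $K_1=K_2=K$, and then $S(y)=\lambda y$ near zero.

Put $N(y)=S(y)-\lambda y$ and $k=h_2-\lambda h_1$, so that

$$k\otimes1_K=N(g_1).$$

Let $y_0>0$ be the supremum of the $y$ in the range of $g_1$ such that $N=0$ on $[0,y]$. Suppose that $k\neq0$, and let $b\in(0,a]$ be its radius. We claim that $g_1=y_0$ on $\Gamma_b$.

For $b\le d\le a$, we have $N(g_1(s,d))=0$. These values of $g_1$ cover $[0,g_1(s,b)]$, so $g_1(s,b)\le y_0$.

Suppose that $g_1(s,b)<y_0$ for some $s$. Then $k\otimes1_K$ vanishes at $(s,d)$ for all $d\in[b-u,b]$, for some small $u>0$. Equation (A.2) with $R=b$, together with Gronwall's inequality, gives $\Phi_k=0$ on $[b-u,\infty)$. By uniqueness for Abel's equation, $k$ has radius at most $b-u$. This contradiction proves the claim.

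Since $y_0>0$ and $g_1$ vanishes on the front, $b<a$. The claim now contradicts Lemma C.1. Hence $k=0$, so $\lambda=1$, $h_1=h_2$, and $S$ is the identity.

For the converse, let $K=B(0,R)$. A strictly unimodal psf is a mixture of uniform densities on discs $B(0,r)$, and the mixing measure has full support in $(0,a)$. The area of $K\cap B(x,r)$ is nonincreasing in $|x|$, and it is strictly decreasing for $|R-r|<|x|<R+r$.

So both $g_i$ are constant for $|x|\le(R-a)_+$, and then decrease strictly to zero at $|x|=R+a$. Hence $g_2=S(g_1)$ for an increasing homeomorphism $S$ of $[0,\infty)$. Take $T_2=T_1\circ S^{-1}$. ∎

## D Proof of Theorem 3.3

Here $\lesssim$ and $\asymp$ hide constants that depend only on the fixed quantities in Section 2.3. Put $\rho=m+3/2$. All the functions $h\otimes1_K$ and $Y_\theta$ are uniformly Lipschitz.

Write $\mathcal A_s\Phi_k(d)$ for the right side of (A.2), with $R=r_0$. By (U2) and Gronwall's inequality, $\mathcal A_s$ and its inverse are uniformly bounded on every $L^2[d,r_0]$, for $d\ge0$. Using (U2) on both sides of the edge, we get

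$$\|k\otimes1_K\|_2\lesssim\|\Phi_k\|_2\quad\text{if } \textstyle\int k=0 \text{ and } k \text{ has radius at most } r_0. \tag{D.1}$$

**Lemma D.1** *Let $K\in\mathcal K$, $h_i\in\mathcal H$ and $T_i\in\mathcal T$. Put $g_i=h_i\otimes1_K$ and $\Phi_i=\Phi_{h_i}$. Then*

$$\|\Phi_1-\Phi_2\|_2+\|T_1-T_2\|_2\lesssim\epsilon:=\|T_1(g_1)-T_2(g_2)\|_{L^2(\Omega)}.$$

*Proof.* Extend $T_2$ to a bi-Lipschitz bijection of the line with Lipschitz derivative, and put $S=T_2^{-1}\circ T_1$. The residual $\zeta=S(g_1)-g_2$ satisfies $\|\zeta\|_{L^2(\Omega)}\lesssim\epsilon$.

Let $a$ be the radius of $h_1$. The background gives $|S(0)|\lesssim\epsilon$. Inverting $\mathcal A_s$ on $[a,r_0]$, where $g_1=0$, then gives $\|\Phi_2\|_{L^2[a,r_0]}\lesssim\epsilon$.

From $\nabla g_1(x)=-\int h_1(x-\gamma)\nu\,\mathrm ds$ and (2.3), we obtain

$$-\partial_dg_1(s,d)\asymp-\Phi_1'(d)\asymp(a-|d|)^{\rho-1}\qquad(|d|<a). \tag{D.2}$$

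For a function $N$, put

$$\|N\|_y^2=\int_0^yN(v)^2v^{1/\rho-1}\,\mathrm dv.$$

By (D.2), for $0\le d<a$ the norm of $N(g_1(s,\cdot))$ in $L^2[d,a]$ is comparable to $\|N\|_{g_1(s,d)}$. The same holds with $c\Phi_1$ in place of $g_1(s,\cdot)$, if $c\asymp1$.

*Near the front.* Let $u_0$ be small. Constants in this step do not depend on $u_0$. Choose $d_*\in[a-u_0,a-u_0/2]$ with $\int\zeta(s,d_*)^2\,\mathrm ds\lesssim\eps\!\!\phantom{}ilon^2/u_0$, which is possible by Fubini's theorem.

Choose $\lambda$ so that $\Psi=\Phi_2-\lambda\Phi_1$ vanishes at $d_*$, and put

$$N(y)=S(y)-\lambda y,\qquad W=\|\Psi\|_{L^2[d_*,a]},\qquad\epsilon'=\epsilon+u_0W.$$

Outside $K$ we have $N(g_1)=\mathcal A_s\Psi+\zeta$.

For $d_*\le d<a$, the ratio $\tilde c=g_1(s,d)/\Phi_1(d)$ equals $c(s,a)+O(u_0)$, and it is uniformly Lipschitz in $s$. As $s$ varies, it covers an interval $I$ that does not depend on $d$ and has length $\gtrsim1$. Moreover,

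$$|\mathcal A_s\Psi(d)-\tilde c\,\Psi(d)|\lesssim u_0|\Psi(d)|+u_0^{1/2}W+\epsilon.$$

Changing variables from $s$ to $\tilde c$ therefore gives

$$\int_I\|N(c\Phi_1)-c\Psi\|^2_{L^2[d_*,a]}\,\mathrm dc+u_0\int_IN(c\Phi_1(d_*))^2\,\mathrm dc\lesssim\epsilon'^2. \tag{D.3}$$

Choose $c_-$ in the lowest third of $I$ and $c_+$ in the highest third, such that the first integrand is $\lesssim\epsilon'^2$ at both. Put $t=c_-/c_+$ and $y=c_+\Phi_1(d_*)$. Then $\|N(t\,\cdot)-tN\|_y\lesssim\epsilon'$, so

$$\|N\|_{ty}\le\|N(t\,\cdot)\|_y\le t\|N\|_y+C\epsilon'.$$

Since $y^{1/\rho}\asymp u_0$, the second term of (D.3) gives

$$\|N\|_y\le\|N\|_{ty}+C\epsilon'.$$

As $1-t\gtrsim1$, these two inequalities give $\|N\|_y\lesssim\epsilon'$. By the choice of $c_+$, it follows that $W\lesssim\epsilon+u_0W$. Fix $u_0$ small enough to absorb the last term. Then $\|\Psi\|_{L^2[d_*,r_0]}\lesssim\epsilon$.

*From the front to the edge.* Take two arcs of fixed length such that the curvature on the first is smaller than on the second by a fixed amount. By Fubini's theorem, choose $s_+$ in the middle third of the first arc and $s_-$ in the middle third of the second, with $\|\zeta(s_\pm,\cdot)\|_{L^2[-r_0,r_0]}\lesssim\epsilon$.

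Superimpose the edges at these points, as in Lemma C.1. At distance $z$ from the contact point, they are separated by $\gtrsim z^2$. With (2.3), this gives $g_1(s_+,d)-g_1(s_-,d)\gtrsim1$ for $0\le d\le d_*$. Since $g_1$ is Lipschitz, there is a fixed $\eta\in(0,a_0/2)$ such that

$$g_1(s_-,d-\eta)\le g_1(s_+,d)\qquad(0\le d\le d_*). \tag{D.4}$$

Suppose that $\|\Psi\|_{L^2[d,r_0]}\lesssim\epsilon$ for some $d\in[0,d_*]$. The normal at $s_+$ gives $\|N\|_{g_1(s_+,d)}\lesssim\epsilon$. By (D.4), the normal at $s_-$ then gives the same bound for $\mathcal A_{s_-}\Psi$, and hence for $\Psi$, in $L^2[(d-\eta)_+,r_0]$. After a bounded number of such steps,

$$\|\Psi\|_{L^2[0,r_0]}+\|N\|_{g_1(s_+,0)}\lesssim\epsilon.$$

By (D.2) and (D.4), $g_2-\lambda g_1=N(g_1)-\zeta$ is then $O(\epsilon)$ in $L^2$ on the segment $\{(s_-,d):-\eta\le d\le0\}$. Applying (A.2) to $1-1_K$ shows that on this segment it equals $1-\lambda$, up to an $L^2$ error $O(\epsilon)$. Thus $|1-\lambda|\lesssim\epsilon$. Since $\Phi_1-\Phi_2$ is odd, $\|\Phi_1-\Phi_2\|_2\lesssim\epsilon$.

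Finally, (D.1) gives $\|T_1(g_1)-T_2(g_1)\|_{L^2(\Omega)}\lesssim\epsilon$. On each normal, $g_1$ is Lipschitz and covers $[0,1]$. Hence $\|T_1-T_2\|_2\lesssim\epsilon$. ∎

**Upper bounds in (a).** For $k=h_1-h_2$, we have $|\mathcal Fk(\xi)|=|\xi|\,|\mathcal F\Phi_k(|\xi|)|$. Consequently

$$\|\Phi_k\|_2^2\asymp\int|\mathcal Fk(\xi)|^2|\xi|^{-3}\,\mathrm d\xi,\qquad\|\Phi_k\|_{H^{\beta+3/2}(R)}\lesssim1. \tag{D.5}$$

Hölder's inequality and (2.3) then give

$$\|k\|_2\lesssim\|\Phi_k\|_2^{\beta/(\beta+3/2)}. \tag{D.6}$$

Sobolev and Hölder balls of order $\alpha$ on an interval have $\delta$-entropy $O(\delta^{-1/\alpha})$, in $L^2$ and in the supremum norm respectively (van de Geer 2000). So (D.1) and (D.5) give

$$\log|\Theta_n|\lesssim\delta_n^{-1/(\beta+3/2)}=n^2\delta_n^2.$$

Let $\|\cdot\|_n$ be the root mean square over the pixels. For uniformly Lipschitz functions, it differs from the $L^2(\Omega)$ norm by $O(1/n)$. The standard inequality for Gaussian least squares over a finite set is

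$$E\|Y_{\widehat\theta}-Y_\theta\|_n^2\lesssim\min_{\theta'\in\Theta_n}\|Y_{\theta'}-Y_\theta\|_n^2+n^{-2}\log(2|\Theta_n|). \tag{D.7}$$

It gives $E\|Y_{\widehat\theta}-Y_\theta\|_2^2\lesssim\delta_n^2$. Lemma D.1, (D.6) and Jensen's inequality yield (3.2).

**Lower bound in (a).** Let $h_0\propto(a_0^2-|x|^2)_+^m$. For large $M$, it satisfies (2.3) with $M/2$ in place of $M$. Choose a nonzero $C^\infty$ bump $\chi$ and radii $r_1,\ldots,r_J$ such that the functions

$$v_j(x)=c_0J^{-\beta-2}\chi\big(J(|x|-r_j)\big)$$

have disjoint supports in $\{a_0/4<|x|<a_0/2\}$.

Let $k_j=\Delta v_j$. Then $\int k_j=0$ and $\|k_j\|_2^2\asymp c_0^2J^{-2\beta-1}$. For small $c_0$, all the functions $h_0+\sum_j\pm k_j$ belong to $\mathcal H$. Indeed, the sum has supremum norm $O(c_0J^{-\beta})$, and its $H^\beta$ norm is $O(c_0)$ by interpolation between integer orders.

By (D.1) and (D.5),

$$\|k_j\otimes1_{K_0}\|_2^2\lesssim\int|\xi|\,|\mathcal Fv_j|^2\,\mathrm d\xi\lesssim\|v_j\|_2\|\nabla v_j\|_2\lesssim c_0^2J^{-2\beta-4}.$$

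This convolution has Lipschitz constant $O(c_0)$. Take $J=\lceil n^{1/(\beta+2)}\rceil$. Two sign choices that differ in one place then have Kullback–Leibler divergence $O(c_0^2)$. Assouad's lemma (Tsybakov 2009) gives a maximal squared risk $\gtrsim J^{-2\beta}$, as claimed.

**Proof of (b).** Take any two parameters, and suppose that $\epsilon=\|Y_{\theta_1}-Y_{\theta_2}\|_\infty$ is small. Put $g_i=h_i\otimes1_{K_i}$. With $S$ as in Lemma D.1, we have $|S(0)|\lesssim\epsilon$ and $\lambda:=S'(0)\asymp1$. Hence

$$g_2=\lambda g_1+O(g_1^2+\epsilon), \tag{D.8}$$

and a similar relation holds with the indices exchanged.

Let $d_i$ be the signed distance to $\partial K_i$, negative inside. Put $q=a_1-a_2$ and $\epsilon_1=C\epsilon^{1/\rho}$, with $C$ large. By (D.2) and (D.8),

$$\{d_1<a_1-\epsilon_1\}\subset\{d_2<a_2\},\qquad\{d_2<a_2-\epsilon_1\}\subset\{d_1<a_1\}.$$

Taking inner parallel sets gives

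$$\{d_1<q-\epsilon_1\}\subset K_2\subset\{d_1\le q+\epsilon_1\}.$$

So replacing $K_2$ by $\{d_1\le q\}$ changes $g_2$ by $O(\epsilon_1)$, uniformly. After this replacement the two fronts coincide.

Apply (2.1) and (D.8) at depth $u=\epsilon_1^{1/(\rho+1)}$, where $g_1\asymp u^\rho$. Let $\kappa$ be the curvature of $\partial K_1$. Since $(1-a_2\kappa_0)/(1-a_1\kappa_0)=1+q\kappa$, we obtain

$$\frac{\Phi_2(a_2-u)}{\Phi_1(a_1-u)}\left\{(1+q\kappa(s))^{1/2}+O(u)\right\}=\lambda+O(u).$$

Comparing two points whose curvatures differ by a fixed amount gives $|q|\lesssim u$. Hence $|K_1\triangle K_2|\lesssim u$, and replacing $K_2$ by $K_1$ changes $Y_{\theta_2}$ by $O(u)$. Lemma D.1 now gives

$$|K_1\triangle K_2|+\|\Phi_1-\Phi_2\|_2+\|T_1-T_2\|_2\lesssim\epsilon^{1/\{\rho(\rho+1)\}}. \tag{D.9}$$

This bound is trivial when $\epsilon$ is not small.

For uniformly Lipschitz functions on $\Omega$, we have $\epsilon\lesssim\|Y_{\theta_1}-Y_{\theta_2}\|_2^{1/2}$. The fully blind class has entropy $O(1/\delta)$, since the boundary curves add only $O(\delta^{-1/6})$. Thus (D.7) gives $E\|Y_{\widehat\theta}-Y_\theta\|_2^2\lesssim n^{-4/3}$. Combining this with (D.9), (D.6) and Jensen's inequality proves (3.3). ∎
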